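# THE COMPLEXITY OF CONSTRAINED MEAN-VARIANCE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing the portfolio which minimizes a quadratic loss of final wealth in a continuous-time market of $N$ stocks, when the dollar amounts invested must lie in a closed, convex set $K$ containing the origin. The market parameters are bounded, Lipschitz functionals of the Brownian path, the volatility is uniformly nondegenerate, and an algorithm can learn the parameters only by evaluating them. For every $K$ we compute the optimal portfolio and value to accuracy $\varepsilon$ at cost $\exp\{O(\log(1/\varepsilon)\log(N/\varepsilon))\}$. We then fix $K$ and take a constant target wealth, as in mean-variance selection. The cost is polynomial in $1/\varepsilon$ if $K$ is a subspace, or if $K$ is a cone and the interest rate is nonrandom. Provided that some source of risk is not traded, and the bounds on the parameters are large enough, these are the only such cases. In every other case each randomized algorithm needs $\exp\{\Omega(\log^2(1/\varepsilon))\}$ evaluations on some market, which matches the upper bound.

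*Keywords:* Portfolio constraint; random market parameter; nested simulation; information complexity

*2020 Mathematics Subject Classification:* Primary 91G10; 93E20; 65C05; 68Q17

## 1. Introduction

This paper concerns the cost of computing an optimal portfolio. An investor trades continuously in a market with random parameters, keeps the dollar amounts invested within a closed, convex set $K$, and minimizes a quadratic loss of the final wealth. Labbé and Heunis [9], using the duality theory of Bismut [1], proved that an optimal portfolio exists and characterized it through a dual problem. They worked it out in two cases, namely without constraints, and with conical constraints and nonrandom parameters. Our goal is to decide how hard it is to compute in general.

Stochastic Riccati equations give the optimal portfolio when $K$ is a subspace [8], [12], [13], and when $K$ is a cone and the interest rate is nonrandom [6]. For the remaining cases the duality theory has been extended by Czichowsky and Schweizer [3], and recast as a forward–backward system by Li and Zheng [11], who point out the challenge of actually finding its solution. General numerical methods do not settle the matter. The cost of stochastic approximation as in [10] is exponential in the number of trading dates, and the multilevel Picard method of [7] treats semilinear Markovian equations, whereas here the investor controls the volatility and the parameters depend on the whole past.

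We assume that the parameters are bounded and Lipschitz in the Brownian path, with Lipschitz constant $L$, that the volatility is uniformly nondegenerate, and that the parameters are accessible only by evaluation. We prove three results.

- For every $K$, accuracy $\varepsilon$ is attained at cost $\exp\{C\log(1/\varepsilon)\log(NL/\varepsilon)\}$ (Theorem 5.1). At a fixed accuracy this is polynomial in the number $N$ of stocks.
- In the two cases covered by Riccati equations the cost is polynomial in $1/\varepsilon$, with an absolute exponent (Theorem 6.1).
- Suppose that $K$ lies in a hyperplane, so that some risk is not traded, and that the bounds on the parameters are large enough. If $K$ is not a subspace then $\exp\{C^{-1}\log(1/\varepsilon)\log(L/\varepsilon)\}$ evaluations are necessary in the worst case, even for a constant target wealth. If $K$ is not a cone, this holds even with zero interest rate (Theorem 7.1).

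Thus, in incomplete markets, the polynomial cases are exactly the two which Riccati equations are known to solve. A position limit takes the problem out of this class, and so does a short selling prohibition combined with a random interest rate.

For the upper bound we read the optimality relations of [9] as the fixed-point equation of a contraction, and evaluate the iterates only along the paths at which they are needed. This way of running a gradient method is due, in discrete time, to Cetin *et al.* [2] and Zhang and Jaillet [17]. The main work is a discretization estimate which is polynomial in $N$ and $L$ and allows unbounded $K$; it is in the spirit of the regularity theorem of Zhang [16] (see also [15]). The polynomial algorithm rests on the fact that policy iteration is a Newton method [14]. Smoothness was used in a similar way, to make recursive calls at a coarser accuracy, by Grill *et al.* [5].

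The lower bound starts from the asymmetric quadratic value function of [9, Example 6.2]. We show that every $K$ which is not a subspace produces such an asymmetry in some market. Because of it, the marginal cost of wealth depends at first order on whether a small risk can be hedged. We hide the answer to that question in the market parameters, and nest the construction about $\log(1/\varepsilon)$ times. Evaluations are counted by a simulation argument of the kind used for composed functions in query complexity [4].

In Sections 2 and 3 we formulate the problem. In Sections 4 and 5 we construct the general algorithm, and in Section 6 we treat subspaces and cones. Section 7 contains the lower bound. In Section 8 we assemble the results and return to the constraint on the expected final wealth.

## 2. Market model

The trading interval is $[0,1]$, and $W$ is the coordinate process on the Wiener space of $\mathbb R^N$-valued paths, with its augmented filtration $\{\mathcal F_t\}$. We write $\omega^t$ for the path $\omega$ stopped at $t$, and $|\cdot|$ for Euclidean and operator norms. Let $r$ be the interest rate, $\mu$ the vector of excess rates of return, and $\sigma$ the $N\times N$ volatility matrix. If $\pi(t)$ is the vector of dollar amounts in the stocks, the wealth satisfies
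$$
\mathrm dX^\pi=(rX^\pi+\pi^\top\mu)\,\mathrm dt+\pi^\top\sigma\,\mathrm dW,\qquad X^\pi(0)=x_0. \tag{2.1}
$$
The loss will involve two further functionals, $a(\omega)$ and $c(\omega)$. We call $(r,\mu,\sigma,a,c)$ the *data*, and always assume the following.

**Condition 2.1.** *There are constants $B,L\ge1$ such that $0\le r\le B$, $1/B\le a\le B$, and $|\mu|,|\sigma|,|\sigma^{-1}|,|c|,|x_0|\le B$. Each $f\in\{r,\mu,\sigma\}$ satisfies*
$$
|f(t,\omega)-f(s,\tilde\omega)|\le L\big(|t-s|+\|\omega^t-\tilde\omega^s\|_\infty\big),
$$
*and $a$ and $c$ are $L$-Lipschitz for $\|\cdot\|_\infty$.*

**Condition 2.2.** *The set $K\subset\mathbb R^N$ is closed and convex, and $0\in K$.*

**Remark 2.1.** As in [9, Example 4.1], factors which drive the data but cannot be traded are modelled by sets of the form $K'\times\{0\}$.

## 3. The optimization problem

Let $L_{22}$ be the space of progressively measurable, $\mathbb R^N$-valued processes with $\|\pi\|^2:=\mathrm E\int_0^1|\pi|^2\,\mathrm dt<\infty$, and let $\mathcal A:=\{\pi\in L_{22}:\pi\in K\text{ a.e.}\}$. The problem is to determine
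$$
\vartheta:=\inf_{\pi\in\mathcal A}J(\pi),\qquad J(\pi):=\mathrm E\big[\tfrac12aX^\pi(1)^2+cX^\pi(1)\big], \tag{3.1}
$$
and the minimizer $\bar\pi$. This is the partially constrained problem of [9, Section 5]. When $a=1$ and $c=-\ell$ is constant we speak of a *constant target* $\ell$. Mean-variance selection reduces to that case (see Section 8).

An *algorithm* is given $N$, $K$, $B$, $L$, $x_0$, and $\varepsilon\in(0,\frac12)$. It may evaluate the data at times and polygonal paths which it chooses adaptively. We charge one unit for each evaluation, each elementary operation on real numbers, each standard normal sample, and each minimization of a strictly convex quadratic function over $K$. In lower bounds we count evaluations only.

A *value algorithm* has accuracy $\varepsilon$ if its output satisfies $\mathrm E|\hat\vartheta-\vartheta|\le\varepsilon$. A *portfolio algorithm* fixes an integer $n$ and draws a random seed independent of $W$. At each time $j/n$ it computes a position in $K$ from the seed and $W(1/n),\dots,W(j/n)$, and holds it until $(j+1)/n$. It has accuracy $\varepsilon$ if the resulting process satisfies $\|\hat\pi-\bar\pi\|\le\varepsilon$, and its cost is the total along one path. Here and below, norms include the expectation over any seeds.

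We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable. In Sections 4 and 5, $C$ denotes constants depending only on $B$. In Sections 4–6 the number of steps in each time grid is a power of 2.

## 4. Reduction to discrete time

### 4.1. The optimality relations as a contraction

Let $S_0(t):=\exp\int_0^tr\,\mathrm ds$. In this section and the next we replace $(\mu,\sigma,a,c)$ by $(\mu/S_0,\sigma/S_0,aS_0(1)^2,cS_0(1))$, keeping the same notation. Then
$$
J(\pi)=\mathrm E\big[\tfrac12a(x_0+G\pi)^2+c(x_0+G\pi)\big],\qquad G\pi:=\int_0^1\pi^\top(\mu\,\mathrm dt+\sigma\,\mathrm dW).
$$
If $F\in L^2$ and $p(t):=\mathrm E[F\mid\mathcal F_t]=\mathrm EF+\int_0^tq^\top\mathrm dW$, the adjoint of $G$ is given by $G^*F=\mu p+\sigma q$. Thus $\nabla J(\pi)=G^*(a(x_0+G\pi)+c)$.

**Lemma 4.1.** *For $x\in\mathbb R$ and $\pi\in L_{22}$,*
$$
C^{-1}(x^2+\|\pi\|^2)\le\mathrm E(x+G\pi)^2\le C(x^2+\|\pi\|^2). \tag{4.1}
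$$
*There exist $\tau>0$ and $\rho<1$, depending only on $B$, such that*
$$
\mathcal T\pi:=\operatorname{proj}_K(\pi-\tau\nabla J(\pi))
$$
*is a $\rho$-contraction of $L_{22}$. Its fixed point is the unique minimizer $\bar\pi$.*

*Proof.* The upper bound is clear. Let $X(t):=x+\int_0^t\pi^\top(\mu\,\mathrm ds+\sigma\,\mathrm dW)$, $\theta:=\sigma^{-1}\mu$, $z:=\sigma^\top\pi$, and $\gamma:=2\sup|\theta|^2$. By Itô's formula,
$$
\mathrm e^\gamma\mathrm EX(1)^2=x^2+\mathrm E\int_0^1\mathrm e^{\gamma t}(\gamma X^2+2X\theta^\top z+|z|^2)\,\mathrm dt\ge x^2+\tfrac12\|z\|^2.
$$
This proves (4.1). The Hessian $G^*aG$ therefore has its spectrum in some interval $[1/C,C]$, and we take $\tau:=1/C$ and $\rho:=1-C^{-2}$. Pointwise projection on $K$ is the projection of $L_{22}$ on $\mathcal A$. It is nonexpansive, and $\pi=\mathcal T\pi$ is the first-order condition for a minimum. ∎

**Remark 4.1.** The equation $\bar\pi=\mathcal T\bar\pi$ says that $\bar\pi$ minimizes $v^\top(\mu p+\sigma q)$ over $v\in K$. This is [9, Equation (5.28)], with dual process $-p$. We shall use the consequence
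$$
\|\pi-\bar\pi\|\le C\|\pi-\mathcal T\pi\|,\qquad\pi\in L_{22}. \tag{4.2}
$$

### 4.2. Freezing the data

Let $W^m$ be the polygonal interpolation of $W$ at the times $i/m$. Define *frozen data* by evaluating the original data at $(i/m,W^m)$ for $t\in[i/m,(i+1)/m)$, and then discounting. They can be computed from $m+1$ evaluations, obey bounds depending only on $B$, and are $CL$-Lipschitz in $W^m$. They differ from the true data by at most
$$
\Gamma_m:=CL\Big(\frac1m+\max_i\sup_{0\le s\le1/m}\Big|W\Big(\frac im+s\Big)-W\Big(\frac im\Big)\Big|\Big),\qquad\|\Gamma_m\|_4\le CL\sqrt N\,m^{-1/4}. \tag{4.3}
$$
Write $G_m$, $J_m$, $\mathcal T_m$, and $\bar\pi^m$ for the corresponding objects. Lemma 4.1 and (4.2) apply to them, with the same $\tau$ and $\rho$.

**Lemma 4.2.** *There exist $m\le(NL/\varepsilon)^C$, not depending on the data, and $\pi^*\in\mathcal A$ such that*
$$
\|\pi^*-\bar\pi\|+\|\pi^*-\bar\pi^m\|+|J_m(\pi^*)-\vartheta|\le C\varepsilon,\qquad\|G_m\pi^*\|_4\le\varepsilon^{-C}.
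$$

*Proof.* Let $\|\pi\|_{(4)}:=\|(\int_0^1|\pi|^2\mathrm dt)^{1/2}\|_4$. By the Burkholder and Doob inequalities, $\|G\pi\|_4\le C\|\pi\|_{(4)}$ and $\|G^*F\|_{(4)}\le C\|F\|_4$, and likewise for $G_m$. Since $|\operatorname{proj}_Kv|\le|v|$, we have $\|\mathcal T\pi\|_{(4)}\le C(1+\|\pi\|_{(4)})$. Let $\pi^*:=\mathcal T^k0$, where $k$ is the least integer with $\rho^k\le\varepsilon$. Then $\|\pi^*-\bar\pi\|\le C\varepsilon$ and $\|\pi^*\|_{(4)}\le\varepsilon^{-C}$.

The Itô isometry and Hölder's inequality give
$$
\|(G-G_m)\pi\|_2\le C\|\Gamma_m\|_4\|\pi\|_{(4)},\qquad\|(G^*-G_m^*)F\|\le C\|\Gamma_m\|_4\|F\|_4.
$$
Hence $\|\mathcal T\pi^*-\mathcal T_m\pi^*\|+|J(\pi^*)-J_m(\pi^*)|\le\varepsilon^{-C}\|\Gamma_m\|_4$. Use (4.3) to make this at most $\varepsilon$, and apply (4.2) to $\mathcal T_m$. ∎

### 4.3. Trading at discrete times

Let $n\ge m$, $h:=1/n$, $t_j:=jh$, and $\xi_j:=W(t_j)-W(t_{j-1})$. Write $\mathrm E_j$ and $\operatorname{var}_j$ for conditioning on $\xi_1,\dots,\xi_j$; the variance of a vector is the sum of the variances of its entries. Let $\mathcal P_n\subset L_{22}$ consist of the processes which, on each $[t_j,t_{j+1})$, equal a function of $\xi_1,\dots,\xi_j$, and let $\Pi_n$ be the orthogonal projection on $\mathcal P_n$. As in Lemma 4.1, the minimizer $\bar\pi^{m,n}$ of $J_m$ over $\mathcal A\cap\mathcal P_n$ is the fixed point of the $\rho$-contraction
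$$
\mathcal T_{m,n}\pi:=\operatorname{proj}_K(\pi-\tau\Pi_n\nabla J_m(\pi)),\qquad\pi\in\mathcal P_n.
$$

**Proposition 4.1.** *We have $\|\bar\pi^{m,n}-\bar\pi^m\|\le CL\sqrt{m/n}$.*

*Proof.* By (4.2) for $\mathcal T_m$, it suffices to show that
$$
\operatorname{dist}(\nabla J_m(\bar\pi^{m,n}),\mathcal P_n)^2\le CL^2m/n. \tag{4.4}
$$

*Step I: smoothing.* Write $K=\bigcap_{i\ge1}\{v:\nu_i^\top v\le\beta_i\}$ with $|\nu_i|\le1$. Let $\varphi_0$ be a convex $C^2$ function with bounded second derivative which vanishes exactly on $(-\infty,0]$. Replace the constraint by the penalty $\mathrm E\int_0^1\varphi(\pi)\,\mathrm dt$, where $\varphi(v):=\lambda\sum_i2^{-i}\varphi_0(\nu_i^\top v-\beta_i)$. Also mollify the frozen data in the variables $W(i/m)$. By strong convexity, the minimizers over $\mathcal P_n$ converge in norm as $\lambda\to\infty$ and the mollification is then removed. It is therefore enough to prove (4.4) for the smoothed problem, with $C$ independent of the smoothing.

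*Step II: pointwise relations.* Fix a coarse interval $[i/m,(i+1)/m]$ and regard $W(1/m),\dots,W(i/m)$ as parameters, so that $\mu$ and $\sigma$ are constant. For $t_j$ in this interval, let $u_j(x,w)$ be the $x$-derivative of the optimal cost from time $t_j$, given wealth $x$ and $W(t_j)=w$.

By (4.1) the optimal portfolio from $(t_j,x,w)$ has norm at most $C(1+|x|)$. Moving $w$ by $z$ changes the data uniformly by at most $CL|z|$, and so, by strong convexity, changes this portfolio by at most $CL|z|(1+|x|)$. Since $u_j$ is the expectation of $aX(1)+c$ at the optimum, $|u_j|\le C(1+|x|)$ and $u_j$ is $CL(1+|x|)$-Lipschitz in $w$.

With $R:=\mu h+\sigma\xi_{j+1}$, the optimal position $v_j(x,w)$ satisfies
$$
h\nabla\varphi(v_j)+\mathrm E_j[u_{j+1}R]=0,\qquad u_j=\mathrm E_ju_{j+1}, \tag{4.5}
$$
where $u_{j+1}$ is evaluated at $(x+v_j^\top R,w+\xi_{j+1})$. By backward induction and the implicit function theorem, $u_j$ and $v_j$ are continuously differentiable, also in the parameters. Put $P_j:=\partial_xu_j$, $U_j:=\nabla_wu_j$, $k_j:=\partial_xv_j$, and $\Sigma_j:=h\nabla^2\varphi(v_j)+\mathrm E_j[P_{j+1}RR^\top]$. Differentiating (4.5) gives $k_j=-\Sigma_j^{-1}\mathrm E_j[P_{j+1}R]$ and
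$$
P_j=\mathrm E_jP_{j+1}-k_j^\top\Sigma_jk_j,\qquad U_j=\mathrm E_j[(1+k_j^\top R)U_{j+1}]. \tag{4.6}
$$
In particular,
$$
P_j\ge\min_k\mathrm E_j[P_{j+1}(1+k^\top R)^2]\ge\frac{\inf P_{j+1}}{1+h|\sigma^{-1}\mu|^2}.
$$
Since $P_n=a$, we obtain $1/C\le P_j\le C$ and $\Sigma_j\ge(h/C)I$, which sustains the induction.

Multiply the first relation in (4.5) by $v_j^\top$. Using $v^\top\nabla\varphi(v)\ge0$, $P_{j+1}\ge1/C$, and Gaussian integration by parts, we find that
$$
h|v_j|^2/C\le|v_j|\,\big|\mathrm E_j[u_{j+1}(x,w+\xi_{j+1})R]\big|\le ChL(1+|x|)|v_j|.
$$
Thus
$$
|v_j|+|U_j|\le CL(1+|x|). \tag{4.7}
$$

*Step III: summation.* Evaluate these functions along the optimal wealth, and let $A_j:=1+\max_{l\le j}X(t_l)^2$, so that $\mathrm EA_n\le C$. By (4.6),
$$
h|k_j|^2\le C(\mathrm E_jP_{j+1}-P_j),\qquad\operatorname{var}_jP_{j+1}\le\mathrm E_jP_{j+1}^2-P_j^2.
$$
The sequence $P_j$ is bounded and its definition does not depend on the coarse interval. Hence $\mathrm E_l\sum_{j\ge l}(h|k_j|^2+\operatorname{var}_jP_{j+1})\le C$ for all $l$. Summation by parts gives
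$$
\mathrm E\sum_jA_j(h|k_j|^2+\operatorname{var}_jP_{j+1})\le C\,\mathrm EA_n\le C. \tag{4.8}
$$
Let $s_j^2:=\operatorname{var}_jU_{j+1}$. Both $|U_j|$ and $|\mathrm E_jU_{j+1}|$ are at most $CL\sqrt{A_j}$, and (4.6) gives
$$
|U_j-\mathrm E_jU_{j+1}|\le C|k_j|\big(hL\sqrt{A_j}+\sqrt h\,s_j\big).
$$
Consequently
$$
s_j^2=\mathrm E_j|U_{j+1}|^2-|\mathrm E_jU_{j+1}|^2\le\mathrm E_j|U_{j+1}|^2-|U_j|^2+\tfrac12s_j^2+CL^2A_jh(1+|k_j|^2).
$$
The first two terms telescope in expectation on each of the $m$ coarse intervals. By (4.7) and (4.8), $\mathrm E\sum_js_j^2\le CL^2m$.

*Step IV: conclusion.* The gradient in (4.4) is $\mu p+\sigma q$, where $p(t_j)=u_j$. The gradient of $p(t_{j+1})$ with respect to $\xi_{j+1}$ is $Q_{j+1}:=P_{j+1}\sigma^\top v_j+U_{j+1}$, so $q(t)=\mathrm E[Q_{j+1}\mid\mathcal F_t]$ on $[t_j,t_{j+1})$ by the Clark–Ocone formula. Compare $\mu p+\sigma q$ with the member $\mu p(t_j)+\sigma\mathrm E_jQ_{j+1}$ of $\mathcal P_n$. The squared distance is at most
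$$
Ch\,\mathrm E\sum_j\big(\operatorname{var}_jp(t_{j+1})+L^2A_j\operatorname{var}_jP_{j+1}+s_j^2\big)\le CL^2mh.\qquad∎
$$

## 5. Construction of the optimal portfolio

Let $F(\xi_1,\dots,\xi_n)$ be square integrable. On $[t_j,t_{j+1})$ the process $\Pi_nG_m^*F$ equals $h^{-1}\mathrm E_j[F(\mu h+\sigma\xi_{j+1})]$, where $\mu$ and $\sigma$ are the frozen data at $t_j$. Put $\Lambda:=nN^2\varepsilon^{-2}$ and $M:=\lceil n\Lambda\varepsilon^{-2}\rceil$. Draw as seed $M$ independent copies $\xi^1,\dots,\xi^M$ of $(\xi_1,\dots,\xi_n)$, and define $\mathsf SF$ on $[t_j,t_{j+1})$ as
$$
\frac1{Mh}\sum_{l=1}^MF(\xi_1,\dots,\xi_j,\xi^l_{j+1},\dots,\xi^l_n)\,(\mu h+\sigma\xi^l_{j+1})\,\mathbf 1\{|\xi^l_{j+1}|^2\le\Lambda h\}.
$$
For almost every seed this belongs to $\mathcal P_n$. Computing it along one path takes $nM$ evaluations of $F$.

**Lemma 5.1.** *We have $\|\mathsf SF-\Pi_nG_m^*F\|\le C\varepsilon\|F\|_2$.*

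*Proof.* We have $\mathrm E_j[|\mu h+\sigma\xi_{j+1}|^2;\,|\xi_{j+1}|^2>\Lambda h]\le ChN^2/\Lambda$. By the conditional Cauchy–Schwarz inequality, the bias has squared norm at most $CnN^2\Lambda^{-1}\mathrm EF^2$. The $M$ summands are conditionally independent, so the variance contributes at most $Cn\Lambda M^{-1}\mathrm EF^2$. ∎

**Lemma 5.2.** *A portfolio algorithm of accuracy $\varepsilon$ yields a value algorithm of accuracy $C\varepsilon$, which runs it at most $\varepsilon^{-C}$ times and makes at most $(NL/\varepsilon)^C$ further evaluations.*

*Proof.* Take $m$ and $\pi^*$ from Lemma 4.2, and let $\mathcal L(\pi)$ be the realized loss of $\pi$ under the frozen data. We can sample $\mathcal L(\hat\pi)$ exactly, by simulating $W$ on a common refinement of the two grids. We have $\mathrm E|\mathcal L(\hat\pi)-\mathcal L(\pi^*)|\le C\varepsilon$, $|\mathrm E\mathcal L(\pi^*)-\vartheta|\le C\varepsilon$, and $\mathrm E\mathcal L(\pi^*)^2\le\varepsilon^{-C}$. Average independent samples of $\mathcal L(\hat\pi)$. ∎

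**Theorem 5.1.** *Suppose that Conditions 2.1 and 2.2 hold. There exist portfolio and value algorithms of accuracy $\varepsilon$ and cost at most*
$$
\exp\{C\log(1/\varepsilon)\log(NL/\varepsilon)\},
$$
*where $C$ depends only on $B$.*

*Proof.* By Lemma 4.2 and Proposition 4.1 there are $m\le n\le(NL/\varepsilon)^C$ with $\|\bar\pi^{m,n}-\bar\pi\|\le C\varepsilon$. Using a fresh seed at each step, define
$$
\hat\pi^0:=0,\qquad\hat\pi^{k+1}:=\operatorname{proj}_K\big(\hat\pi^k-\tau\,\mathsf S(a(x_0+G_m\hat\pi^k)+c)\big),
$$
with frozen $a$ and $c$. Apply Lemma 5.1 conditionally on the earlier seeds. The errors $e_k:=\|\hat\pi^k-\bar\pi^{m,n}\|$ then satisfy $e_{k+1}\le\rho e_k+C\varepsilon(1+e_k)$. We may assume that $\varepsilon$ is small, and so $e_k\le C\varepsilon$ for some $k\le C\log(1/\varepsilon)$.

Computing $\hat\pi^{k+1}$ along one path requires $\hat\pi^k$ along $nM+1$ paths, and polynomially many other operations. The position at $t_j$ uses only $\xi_1,\dots,\xi_j$ and the seeds. The total cost is thus at most $(NL/\varepsilon)^{Ck}$. Apply Lemma 5.2, and replace $\varepsilon$ by $\varepsilon/C$. ∎

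## 6. Subspaces and cones

In this section we return to the undiscounted data, and $C$ may depend on $B$ and $L$.

**Condition 6.1.** *Either* (i) *$K$ is a subspace, or* (ii) *$K$ is a cone, $r$ is nonrandom, and $a$ and $c$ are constants.*

In case (ii), $X^\pi(t)+(c/a)\exp(-\int_t^1r\,\mathrm ds)$ satisfies (2.1) with a different initial wealth, which a Riemann sum gives to any accuracy at polynomial cost. As $\bar\pi$ and $\vartheta$ are locally Lipschitz in $x_0$, we may therefore take $c=0$.

Let $\psi(x):=(x^2,x,1)^\top$ in case (i), and $\psi(x):=((x^+)^2,(x^-)^2)^\top$ in case (ii), with $\psi''(0):=\psi''(0+)$. For a vector $y$ and a matrix $z$, let
$$
\mathcal H(v;x,y,z):=\tfrac12|\sigma^\top v|^2y^\top\psi''(x)+(rx+v^\top\mu)y^\top\psi'(x)+v^\top\sigma z^\top\psi'(x).
$$
When $y^\top\psi''>0$, its minimum over $v\in K$ has the form $f(y,z)^\top\psi(x)$ and is attained at a unique $v(x,y,z)$. The dependence on $(t,\omega)$ through the data is suppressed. We need the following result, which is the Riccati theory of [8] and [12] in case (i), and of [6] in case (ii).

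**Proposition 6.1.** *The optimal conditional loss from time $t$ and wealth $x$ is $Y(t)^\top\psi(x)$, where $Y$ is bounded and $\mathrm dY=-f(Y,Z)\,\mathrm dt+Z\,\mathrm dW$ for a square-integrable $Z$.*

By (4.1), $|Y|\le C$ and $Y^\top\psi''\ge1/C$. The vector $Y(t)$ is determined linearly by the optimal losses at $x=0,\pm1$. Hence $Y(t)=Y(t,W)$, where $Y(t,\omega)$ is obtained from the problem restarted at time $t$ with history $\omega$. Changing the history changes the restarted data uniformly, so $Y(t,\cdot)$ is $C$-Lipschitz. Since $K$ is a cone, Brownian scaling turns each restarted problem into a problem on $[0,1]$ with the same $K$, $B$, and $L$.

**Lemma 6.1.** *We have $|Z|\le C$ a.e., and $\|Z-\Pi_nZ\|\le C\varepsilon$ for $n\ge N^2\varepsilon^{-10}$.*

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{var}(Y(t)\mid\mathcal F_s)\le C(t-s)$. For $x=0,\pm1$ the process $Y(t)^\top\psi(x)+Ct$ is a bounded submartingale, so the drift of $Y$ has square-integrable total variation. Sums of conditional variances along fine partitions therefore converge to the quadratic variation, which gives $|Z|\le C$.

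Take grids with $m_1\asymp\varepsilon^{-2}$ and $m_2\asymp N^2\varepsilon^{-8}$ steps, where $m_1\le m_2\le n$. On a step $[s,t)$ of the first grid, $Z$ is the integrand in the martingale representation of $Y(t)+\int_s^tf$. Replace this variable by $Y(t,W^{m_2})$. The total squared error is at most $Cm_1(m_1^{-2}+\|\Gamma_{m_2}\|_2^2)\le C\varepsilon^2$. The new integrand is bounded by $C$, is a martingale on each step of the second grid, and at $t_j$ is a function of $\xi_1,\dots,\xi_j$. Its squared distance from $\mathcal P_n$ is thus at most $Cm_2/n$. ∎

Let $\mathcal D$ be the closed, convex set of pairs $(y,z)$ obeying the above bounds on $(Y,Z)$. On $\mathcal D$ the function $\mathcal H$ is uniformly strongly convex in $v$. Hence $f$ is bounded and $C$-Lipschitz in $(y,z)$ and the values of the data, and $v$ is $C(1+|x|)$-Lipschitz in these arguments. Moreover $|v|\le C(1+|x|)$, and $v$ is $C$-Lipschitz in $x$, being continuous and affine on each half-line.

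Suppose that $\hat v$ minimizes a function $\hat{\mathcal H}$ in which these arguments have error $e$. Then
$$
0\le\mathcal H(\hat v)-\mathcal H(v)\le(\mathcal H-\hat{\mathcal H})(\hat v)-(\mathcal H-\hat{\mathcal H})(v)\le C(1+x^2)e^2. \tag{6.1}
$$

**Lemma 6.2.** *Suppose that a routine of cost $Q$ computes $Y(0)$ with root-mean-square error $\varepsilon$ for all problems of the class under consideration. Then at cost $C(N/\varepsilon)^{p_0}Q$, with $p_0$ an absolute constant, we can compute $Y(0)$ with root-mean-square error $C\varepsilon^{5/4}$, and a portfolio with $\|\hat\pi-\bar\pi\|^2\le C\varepsilon^{5/4}$.*

*Proof.* Take $n\asymp N^2\varepsilon^{-10}$ as in Lemma 6.1, and evaluate the data at $(t_j,W^n)$. All estimates of $Y$ and $Z$ are projected on the sets defining $\mathcal D$. Let $\hat Y_j$ be the output of the routine, with a fixed seed, for the problem restarted at $(t_j,W^n)$. Then $\|\hat Y_j-Y(t)\|_2\le C\varepsilon$ for $|t-t_j|\le h$.

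Divide $[0,1]$ into $m\asymp\varepsilon^{-2/3}$ blocks. Given an estimate $\hat Z$, form for each block $[t_i,t_l)$ the bounded variable
$$
F:=\hat Y_l+h\sum_{i\le j<l}f(\hat Y_j,\hat Z_j).
$$
Define a new estimate $\hat Z'$ on this block as $\mathsf SF$, entry by entry, using a fresh seed and taking $\mu=0$ and $\sigma=I$ in $\mathsf S$. On the block, $Z$ is the martingale integrand of $Y(t_l)+\int_{t_i}^{t_l}f(Y,Z)\,\mathrm dt$. The mean-square difference between this variable and $F$ is at most $C\varepsilon^2+Cm^{-1}\mathrm E\int_{t_i}^{t_l}|\hat Z-Z|^2\mathrm dt$. The Itô isometry and Lemmas 5.1 and 6.1 give
$$
\|\hat Z'-Z\|^2\le C\big(m\varepsilon^2+m^{-1}\|\hat Z-Z\|^2\big).
$$
Two such steps, starting from 0, produce $\hat Z$ with $\|\hat Z-Z\|^2\le C(m\varepsilon^2+m^{-2})\le C\varepsilon^{4/3}$.

For an initial wealth $x$ with $|x|\le C$, hold the position $\hat\pi:=v(\hat X_j,\hat Y_j,\hat Z_j)$ on $[t_j,t_{j+1})$, where $\hat X_j$ is the Euler scheme for (2.1). By linear growth, each moment of $\hat X$ and of $X:=X^{\hat\pi}$ is bounded. By (4.3), $\|X(t)-\hat X_j\|_2\le C\varepsilon^2$ on $[t_j,t_{j+1}]$. Let $e(t)$ be the combined error in $Y$, $Z$, and the data, which is bounded. Itô's formula for $Y^\top\psi(X)$, (6.1), and Hölder's inequality with exponents $16$ and $16/15$ give
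$$
0\le J(\hat\pi)-Y(0)^\top\psi(x)=\mathrm E\int_0^1\big(\mathcal H(\hat\pi)-\min_K\mathcal H\big)\mathrm dt\le C\,\mathrm E\int_0^1(1+X^2)e^2\,\mathrm dt+C\varepsilon^2\le C\varepsilon^{5/4}.
$$
Strong convexity gives the assertion about $\hat\pi$. Finally, for $x=0,\pm1$, average the loss of $\hat X_n$ over $\lceil\varepsilon^{-3}\rceil$ independent draws of the path and the seeds. The estimator $\mathsf S$ is nested only twice, which gives the cost. ∎

**Theorem 6.1.** *Suppose that Conditions 2.1, 2.2, and 6.1 hold. There exist portfolio and value algorithms of accuracy $\varepsilon$ and cost at most $\exp\{C\log^2(2N)\}\,\varepsilon^{-p}$, where $p$ is an absolute constant and $C$ depends only on $B$ and $L$.*

*Proof.* Let $\varepsilon_0:=1/(C_0N)$ and $\varepsilon_{i+1}:=\varepsilon_i^{6/5}$. Theorem 5.1, with truncation of its output, gives a routine of root-mean-square error $\varepsilon_0$ and cost $Q_0\le\exp\{C\log^2(2N)\}$. If $C_0$ is large, Lemma 6.2 gives routines of errors $\varepsilon_i$ and costs $Q_{i+1}\le\varepsilon_i^{-2p_0}Q_i$. Since $\sum_{j\ge0}(5/6)^j=6$, we have $Q_{i+1}\le\varepsilon_i^{-12p_0}Q_0$. Stop at the first $i$ with $\varepsilon_i\le\varepsilon^2$, and apply the lemma once more. ∎

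## 7. A lower bound

In this section constants depend only on $K$, and we assume the following.

**Condition 7.1.** *The set $K$ lies in a hyperplane and is not a subspace.*

**Remark 7.1.** A fixed invertible linear change of $\pi$ can be absorbed in $\mu$ and $\sigma$. We may therefore suppose that the first unit vector $e_1$ belongs to $K$, that $v_N=0$ on $K$, and that either

(a) $K$ is a cone and $v_1\ge0$ on $K$, or

(b) $v_1\le1$ on $K$.

Indeed, if $K$ is a cone, choose $v^0\in K$ with $-v^0\notin K$, and separate $-v^0$ from $K$. If $K$ is not a cone then one of its supporting hyperplanes misses the origin; let $v^0$ be a point of contact. In either case, take $v^0$ as the first basis vector and the normalized separating or supporting functional as the first coordinate. A rotation fixing $e_1$ then gives $v_N=0$.

### 7.1. Markets with an asymmetric value function

Write $\mathcal C_\alpha$ for the class of nonnegative $C^1$ functions $f$ such that the difference quotients of $f'$ lie in $[\alpha,4]$.

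**Lemma 7.1.** *There is a family of markets, indexed by small $\kappa\ge0$, and a constant target $\ell$, with the following properties. The data satisfy Condition 2.1 uniformly and are uniformly Lipschitz in $\kappa$. On $[0,\frac13]$ we have $r=0$, $\mu=0$, and $\sigma=I$, and afterwards the data depend only on the increments of $W$ after time $\frac13$. In case* (a) *$\mu$ and $\sigma$ depend only on $t$, and in case* (b) *$r=0$. If $f_\kappa(x)$ is the least value of $\frac12\mathrm E(X(1)-\ell)^2$ given $X(\frac13)=1+x$, then $f_\kappa\in\mathcal C_\alpha$ for a fixed $\alpha>0$, and, for some constants $A$ and $D\ne0$,*
$$
f_0'(x)=f_0'(0)+Ax+D|x|+o(x)\quad\text{as }x\to0, \tag{7.1}
$$
$$
\kappa/C\le|f_\kappa'(0)-f_0'(0)|\le C\kappa,\qquad|f_\kappa(x)-f_0(x)|\le C\kappa(\kappa+|x|+x^2). \tag{7.2}
$$

*Proof.* Let $g(t):=(t-\frac23)^+$. In both constructions $\mu=0$ until time $\frac23$, and by Jensen's inequality it is optimal not to trade on $[\frac13,\frac23]$. Let $G\pi$ be the gain on $[\frac23,1]$ when $\kappa=0$, and let $\mathcal V(y):=\inf_{\pi\in\mathcal A}\frac12\mathrm E(y-G\pi)^2$. Then $\mathcal V$ is convex and $\mathcal V(y)-\frac12y^2$ is concave.

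*Case* (a). Take $\ell=1$, $\sigma=I$, and $\mu=ge_1$. Let $r$ be the tent function on $[\frac13,\frac23]$ with integral $\log(1+\kappa)$. Since $\mathrm EG\pi\ge0$, we have $\mathcal V(y)=\frac12y^2$ for $y\le0$. By homogeneity $\mathcal V(y)=\frac12Py^2$ for $y\ge0$. Here $P>0$ by (4.1), and $P<1$, as a small multiple of $e_1$ shows. Thus $f_0'(x)=x^+-Px^-$ and $f_\kappa(x)=f_0(\kappa+(1+\kappa)x)$, and the assertions follow.

*Case* (b). We arrange that the unconstrained optimum just touches the boundary of $K$. Let $\Phi(u):=C_0(2-\tanh u)$ and $U(t):=\int_0^tg\,\mathrm dW_1$. Integration by parts shows that $U(t)$ is Lipschitz in the stopped path. Put
$$
Z(t):=\mathrm E[\Phi(U(1))\mid\mathcal F_t],\qquad y(t):=\mathrm E[\Phi(U(1))^2\mid\mathcal F_t]/Z(t),\qquad y_0:=y(0).
$$
Since $Z$ and $yZ$ are martingales,
$$
\mathrm dZ=-\theta Z\,\mathrm dW_1,\qquad\mathrm dy=-\zeta(\theta\,\mathrm dt+\mathrm dW_1),
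$$
where $\theta$ and $\zeta$ are $g(t)$ times bounded, Lipschitz functions of $(t,U(t))$. Given $U(t)=u$, the number $y(t)$ is the mean of $\Phi$ under a density proportional to $\Phi(v)\exp\{-(v-u)^2/(2\int_t^1g^2)\}$. Its $u$-derivative is a positive multiple of the covariance of $\Phi(v)$ and $v$, which is negative. So $\zeta>0$ for $t\in(\frac23,1)$. Choose $C_0$ so large that $\{\zeta>1\}$ has positive measure.

Take $\ell=1+y_0$, $r=0$, $\sigma=\lambda_\kappa(t)\max(\zeta,1)I$, and $\mu=\sigma\theta e_1$. Here $\lambda_\kappa$ passes linearly from 1 to $1-\kappa$ on $[\frac13,\frac23]$, and is constant on either side.

For $\kappa=0$, the portfolio $\pi^0:=\min(\zeta,1)e_1$ belongs to $\mathcal A$, and $y_0-G\pi^0=Z(1)$. Moreover $\mathrm E[Z(1)G\pi]=0$ for all $\pi\in L_{22}$. Hence, with $P:=\mathrm EZ(1)^2/y_0^2$,
$$
\mathcal V(y)=\tfrac12Py^2+\tfrac12\delta(y)^2,\qquad\delta(y):=\inf_{\pi\in\mathcal A}\|G(y\pi^0/y_0-\pi)\|_2.
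$$
The function $\delta$ is convex and Lipschitz, and vanishes on $[0,y_0]$. On $\{\zeta>1\}$ the first entry of $y\pi^0/y_0-\pi$ is at least $y/y_0-1$. By (4.1), $\Delta:=\delta'(y_0+)>0$. By scaling,
$$
f_\kappa(x)=\tfrac12P(y_0-x)^2+\tfrac12\delta_\kappa(x)^2,\qquad\delta_\kappa(x):=(1-\kappa)\,\delta\Big(\frac{y_0-x}{1-\kappa}\Big).
$$
This gives (7.1) with $D=-\Delta^2/2$, and $|f_\kappa'(0)-f_0'(0)|\sim\kappa y_0\Delta^2$ as $\kappa\to0$. The last assertion follows from $|\delta_\kappa-\delta_0|\le C\kappa(1+|x|)$ and $\delta_\kappa+\delta_0\le C(\kappa+|x|)$. ∎

### 7.2. Hiding a sign in the market

Fix a number $\lambda=2^{-l}\le\min(\frac12,|D|/32,\alpha/4)$, and let $\phi:=\frac12\sin$. For integers $k$ and $n$, divide $[0,\frac13]$ into $k$ *stages*, each of $3n+l$ equal steps. A stage has three parts.

1. There are $n$ *rounds* of two steps. In round $j$, let $\eta_j$ be the sign of the increment of $W_N$ on the first step, and let $\xi_j^+$ and $\xi_j^-$ be the signs of the increments of $W_1$ and $W_N$ on the second. The $n$ triples form a word $\mathbf z$.
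2. On the next $n$ steps the signs of the increments of $W_N$ form a word $\mathbf y$.
3. The path *survives* the stage if the last $l$ increments of $W_N$ are positive. This has probability $\lambda$.

Consider a tree of height $k$ in which the children of each node are indexed by the pairs $(\mathbf z,\mathbf y)$. A path descends one level in each stage.

We give the nodes random *types* in $\{+,-\}$, independently of $W$. The type of the root is uniform. Each internal node has its own independent uniform signs $s(\cdot)$, one for each word of fewer than $n$ triples. If the node has type $b$, put
$$
\Xi^b(\mathbf z):=\frac1{\sqrt n}\sum_{j=1}^ns(\mathbf z_1,\dots,\mathbf z_{j-1})\,\eta_j\xi_j^b,
$$
and let each child $(\mathbf z,\mathbf y)$ have type $+$ with probability $\frac12(1+\phi(\Xi^b(\mathbf z)))$, independently. Let $H(\omega):=1$ if $\omega$ survives every stage and ends at a leaf of type $+$, and $H(\omega):=0$ otherwise.

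Each realization of the tree defines a market, in which the parameter of Lemma 7.1 is $\kappa H$. The value of the market is computed with the tree known; it is only the algorithm which does not know it. Note that $\Xi^+$ can be partly hedged, while $\Xi^-$ cannot.

Define $V_0^+:=f_\kappa$, $V_0^-:=f_0$, and
$$
F_i(x,u):=(1-\lambda)f_0(x)+\lambda\Big[\frac{1+\phi(u)}2V_{i-1}^+(x)+\frac{1-\phi(u)}2V_{i-1}^-(x)\Big],
$$
$$
V_i^b(x):=\min_\pi\mathrm EF_i\Big(x+\int\pi^\top\mathrm dW,\ \Xi^b\Big), \tag{7.3}
$$
where $\pi$ is $K$-valued and trades during the rounds of one stage.

The minimum does not depend on the signs $s$. Indeed, multiplying $\mathrm dW_N$ by $s(\mathbf z_1,\dots,\mathbf z_{j-1})$ on the first step of round $j$ gives a Brownian motion with the same filtration, leaves gains unchanged, and reduces us to $s\equiv1$. Also $V_i^b\in\mathcal C_\alpha$. Since gains have mean zero, $V_i^b(x)-\frac12\alpha x^2$ is a partial minimum of a jointly convex function, and $V_i^b(x)-2x^2$ is a minimum of concave functions.

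**Lemma 7.2.** *Let $\gamma_i:=(V_i^+)'(0)-(V_i^-)'(0)$. If $\kappa\sqrt k$ is small enough then $|\gamma_{i-1}|/C\le|\gamma_i|\le|\gamma_{i-1}|$ for $1\le i\le k$.*

*Proof.* Let $\varrho:=\frac12\lambda|\gamma_{i-1}|$. By induction and (7.2), $\varrho\le C\kappa$. For some constant $A_0$,
$$
\partial_xF_i(0,u)=A_0+\tfrac12\lambda\gamma_{i-1}\phi(u),
$$
and $\mathrm E\phi(\Xi^\pm)=0$ by symmetry. Gains have conditional mean zero given $W_N$, while $\Xi^-$ is a function of $W_N$. For type $-$ it is therefore optimal not to trade, and $(V_i^-)'(0)=A_0$.

For type $+$, let $Y$ be the optimal gain at $x=0$. Then $(V_i^+)'(0)=\mathrm E\partial_xF_i(Y,\Xi^+)$, so
$$
\gamma_i=\mathrm E[\partial_xF_i(Y,\Xi^+)-\partial_xF_i(0,\Xi^+)]. \tag{7.4}
$$
We show that $Y$ is of order $\varrho$. The saving $\mathcal S:=\mathrm E[F_i(0,\Xi^+)-F_i(Y,\Xi^+)]$ satisfies
$$
0\le\mathcal S\le\tfrac12\varrho\,\mathrm E|Y|-\tfrac12\alpha\,\mathrm EY^2, \tag{7.5}
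$$
whence $\|Y\|_2\le\varrho/\alpha$.

Now take $s\equiv1$, and consider holding a constant multiple of $e_1$ on the second step of those rounds in which $\eta_j=-\operatorname{sgn}\gamma_{i-1}$. The gain is $Y'=tn^{-1/2}\sum_j\mathbf 1\{\eta_j=-\operatorname{sgn}\gamma_{i-1}\}g_j$, where the $g_j$ are the standardized increments of $W_1$. The position has size at most $Ct\sqrt k$, so it lies in $K$ for $0\le t\le\varrho$. By independence,
$$
-\operatorname{sgn}(\gamma_{i-1})\,\mathrm E[\phi(\Xi^+)Y']=\frac t4\,\mathrm E|g_1|\,\sqrt n\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge\frac t{16}.
$$
Hence $\mathcal S\ge\varrho t/16-2t^2$. Taking $t=\varrho/64$ and using (7.5), we obtain $\mathrm E|Y|\ge\varrho/1024$.

The remainder in (7.1) is at most $|D||x|/16+Cx^2$ for all $x$. Since $\mathrm EY=0$ and $\mathrm EY^2\le C\varrho\,\mathrm E|Y|$, (7.4) gives
$$
|\gamma_i|\ge\big((1-\lambda)|D|-4\lambda-|D|/16-C\varrho\big)\mathrm E|Y|\ge\tfrac14|D|\,\mathrm E|Y|\ge|\gamma_{i-1}|/C.
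$$
It also gives $|\gamma_i|\le4\,\mathrm E|Y|\le4\varrho/\alpha\le|\gamma_{i-1}|$. ∎

**Lemma 7.3.** *Let $k\le n$, and let $b$ be the type of the root. With probability tending to 1 as $n\to\infty$, the tree is such that, for all $x$,*
$$
(1-2^{2-n/4})^kV_k^b(x)\le\min_{\pi\in\mathcal A}\mathrm Ef_{\kappa H}\Big(x+\int_0^{1/3}\pi^\top\mathrm dW\Big)\le(1+2^{2-n/4})^kV_k^b(x).
$$

*Proof.* Fix a node and a word $\mathbf z$. By Hoeffding's inequality, the proportion of type $+$ among the $2^n$ corresponding children is within $2^{-n/4}$ of its conditional mean, except with probability $2\exp(-2^{n/2})$. There are at most $k2^{4nk}$ such pairs, so we may assume this for all of them. The conditional means lie in $[\frac14,\frac34]$, so the relative errors are at most $2^{2-n/4}$.

Now apply dynamic programming, by induction on the height $i$. After a failure to survive, the value function is $f_0$. In parts 2 and 3 of a stage the relevant information comes only from $W_N$, so it is optimal not to trade. The value function at the end of part 1 is thus $(1-\lambda)f_0$ plus $\lambda$ times the average of those of the children $(\mathbf z,\cdot)$. All these functions are nonnegative. For a node of type $b'$, the result therefore lies between $(1\mp2^{2-n/4})^iF_i(x,\Xi^{b'})$. The minimization (7.3) preserves these bounds. ∎

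### 7.3. Counting evaluations

**Lemma 7.4.** *Let $n=q^6$ with $q>5$ an integer. A randomized procedure which adaptively inspects the types of $Q$ leaves on average identifies the type of the root with probability at most $\frac12+(5/q)^kQ$.*

*Proof.* Fix a node and at most $q$ of its children. The prefixes of their words $\mathbf z$ form a tree with fewer than $q$ branching vertices. At each vertex with a unique continuation $(\eta,\xi^+,\xi^-)$, multiply the sign $s$ by $\xi^+\xi^-$. This preserves the law of the signs, and couples the two types so that $|\Xi^+-\Xi^-|\le2q/\sqrt n$ for each of the chosen children.

The functions $\log(1\pm\phi)$ are 1-Lipschitz. The probabilities of any assignment of types to these children, under the two types of the parent, therefore have ratio within $\mathrm e^{\pm2/q}$. Let $p^b$ be the conditional law of the type of a new child, given the types of fewer than $q$ other children and given that the parent has type $b$. It follows that
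$$
p^+\ge(1-4/q)\,p^-. \tag{7.6}
$$

We can now simulate a procedure which inspects nodes of height $i-1$ by one which inspects nodes of height $i$. Suppose that a new child is requested, and that fewer than $q$ of its siblings have been requested before. With probability $1-4/q$, answer from $p^-$. Otherwise inspect the type $b$ of the parent, and answer from the law $(q/4)(p^b-(1-4/q)p^-)$, which exists by (7.6). Once $q$ siblings have been requested, inspect the parent once, and answer all later requests from the exact conditional law.

Given the types at height $i$ and above, different families of siblings are independent. The joint law of the answers and the type of the root is therefore unchanged. The expected number of inspections is multiplied by at most $4/q+1/q$. After $k$ such reductions we have a procedure which inspects the root with probability at most $(5/q)^kQ$, and has no other information. ∎

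**Theorem 7.1.** *Suppose that Conditions 2.2 and 7.1 hold. There is a constant $C$, depending only on $K$, such that the following holds for $B,L\ge C$ and $\varepsilon\le1/C$. Every value or portfolio algorithm which has accuracy $\varepsilon$ for all constant-target problems satisfying Condition 2.1 makes on average at least*
$$
\exp\{C^{-1}\log(1/\varepsilon)\log(L/\varepsilon)\}
$$
*evaluations on one of them. If $K$ is not a cone, this remains true among problems with $r=0$. If $K$ is a cone, it remains true among problems with nonrandom $\mu$ and $\sigma$.*

*Proof.* The markets below satisfy Condition 2.1 with a bound $B$ depending only on $K$. By Lemma 5.2 it therefore suffices to treat value algorithms. Let $\kappa:=\varepsilon^{1/3}$, $q:=\lfloor(L/\varepsilon)^{1/100}\rfloor$, and $n:=q^6$.

By (7.2) and Lemma 7.2 we can choose $k\asymp\log(1/\varepsilon)$ such that $\gamma_k^2/16\ge\kappa^2\varepsilon^{1/20}$. The derivative of $V_k^+-V_k^-$ is 4-Lipschitz, so this difference changes by at least $\gamma_k^2/8$ between 0 and $|\gamma_k|/4$. At one of these two points, $x$ say,
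$$
|V_k^+(x)-V_k^-(x)|\ge\kappa^2\varepsilon^{1/20},\qquad|x|\le C\kappa. \tag{7.7}
$$
Take $x_0:=1+x$.

It remains to make the data Lipschitz. Let $n_1:=k(3n+l)$ be the number of steps. Let $\iota(\omega)$ be the smallest absolute increment of $W_1$ or $W_N$ over a step, and put $\chi:=\min(1,L\iota/(C_1\kappa))$. The functional $H$ is constant on each region of fixed signs, and $\chi$ vanishes on the boundaries of these regions. So $\kappa\chi H$ is $2L/C_1$-Lipschitz. For large $C_1$ and $L$, the market of Lemma 7.1 with parameter $\kappa\chi H$ therefore satisfies Condition 2.1. Each evaluation of its data is determined by the type of a single leaf. Moreover,
$$
\mathrm P(\chi<1)\le Cn_1^{3/2}\kappa/L\le\varepsilon^{1/5}.
$$

Let $Y:=X(\frac13)-1$ be optimal for either of the parameters $\kappa H$ and $\kappa\chi H$. For $0\le\kappa'\le\kappa$ we have $f_{\kappa'}'(x)=f_0'(0)+O(\kappa)$. Since $\mathrm EY=x$, strong convexity gives $\|Y\|_2\le C\kappa$. By (7.2), the two optimal values differ by at most
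$$
C\kappa\,\mathrm E[\mathbf 1\{\chi<1\}(\kappa+|Y|+Y^2)]\le C\kappa^2\varepsilon^{1/10}.
$$
This error, the error $Ck2^{-n/4}$ from Lemma 7.3, and $\varepsilon$ itself are all negligible in comparison with (7.7). For small $\varepsilon$, a value algorithm of accuracy $\varepsilon$ thus identifies the type of the root with probability at least $\frac34$. By Lemma 7.4 it makes on average at least $\frac14(q/5)^k$ evaluations, for some realization of the tree. ∎

## 8. Mean-variance portfolio selection

Theorems 5.1, 6.1, and 7.1 together give the following classification.

**Theorem 8.1.** *Fix a set $K$ which satisfies Condition 2.2 and lies in a hyperplane, and fix $B$ and $L$ sufficiently large, depending on $K$. Let $Q(\varepsilon)$ be the least worst-case cost of accuracy $\varepsilon$, for the value or for the portfolio, over constant-target problems satisfying Condition 2.1. As $\varepsilon\to0$, the order of $\log Q(\varepsilon)$ is as follows.*

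| Constraint set | Nonrandom interest rate | Random interest rate |
|---|---|---|
| Subspace | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
| Cone, not a subspace | $O(\log(1/\varepsilon))$ | $\asymp\log^2(1/\varepsilon)$ |
| Not a cone | $\asymp\log^2(1/\varepsilon)$ | $\asymp\log^2(1/\varepsilon)$ |

**Example 8.1.** Suppose that $N\ge2$ and one factor is not traded. Unrestricted trading, $K=\mathbb R^{N-1}\times\{0\}$, falls in the first row. A short selling prohibition, $K=[0,\infty)^{N-1}\times\{0\}$, falls in the second. Position limits, such as $K=[-1,1]^{N-1}\times\{0\}$, fall in the third.

**Remark 8.1.** The upper bounds extend to variance minimization with a prescribed mean $d$. Let $X_\ell$ be the optimal final wealth for the target $\ell$. Under the constraint qualification of [9, Condition 4.3], the solution is $X_{\ell^*}$ for a Lagrange multiplier $\ell^*$ (see [9, Section 6]). Suppose that $|\ell^*|\le B$. Since $X_\ell$ is the $L^2$-projection of $\ell$ on a convex set,
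$$
\mathrm E(X_\ell-X_{\ell^*})^2\le(\ell-\ell^*)(\mathrm EX_\ell-d).
$$
Estimate $\mathrm EX_\ell$ to accuracy $\varepsilon^4$ on a grid of mesh $\varepsilon^2$ in $[-B,B]$, and select the estimate nearest to $d$. By (4.1), the corresponding portfolio is within $C\varepsilon$ of the solution. The orders of the upper bounds are unchanged.

**Remark 8.2.** The lower bound extends to the tangent lines of the mean-variance frontier, that is, to $w(\gamma):=\min_{\pi\in\mathcal A}\{\operatorname{var}X^\pi(1)-\gamma\,\mathrm EX^\pi(1)\}$. By convex duality,
$$
\min_{\pi\in\mathcal A}\mathrm E(X^\pi(1)-\ell)^2=\max_\gamma\{w(\gamma)+\gamma\ell-\gamma^2/4\},
$$
and the maximizer $2(\ell-\mathrm EX_\ell)$ is bounded in terms of $B$. Thus $C/\varepsilon$ values of $w$, each of accuracy $\varepsilon^2$, give $\vartheta$ to accuracy $C\varepsilon$.

**Remark 8.3.** We have not proved a lower bound when $K$ has nonempty interior, since Section 7 uses the untraded motion $W_N$. The hard markets are path dependent, and particular Markovian models may be much easier. Finally, the constants in Theorems 5.1 and 6.1 are large, and we make no claim that the algorithms are practical as they stand.

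## References

[1] BISMUT, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44,** 384–404.

[2] CETIN, S., CHEN, Y. AND GOLDBERG, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. Preprint, arXiv:2508.13458.

[3] CZICHOWSKY, C. AND SCHWEIZER, M. (2012). Convex duality in mean-variance hedging under convex trading constraints. *Adv. Appl. Prob.* **44,** 1084–1112.

[4] GAVINSKY, D., LEE, T., SANTHA, M. AND SANYAL, S. (2019). A composition theorem for randomized query complexity via max-conflict complexity. In *Proc. 46th Internat. Colloq. Automata, Languages, and Programming*.

[5] GRILL, J.-B., DOMINGUES, O. D., MÉNARD, P., MUNOS, R. AND VALKO, M. (2019). Planning in entropy-regularized Markov decision processes and games. In *Advances in Neural Information Processing Systems* **32**.

[6] HU, Y. AND ZHOU, X. Y. (2005). Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optimization* **44,** 444–466.

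[7] HUTZENTHALER, M., JENTZEN, A. AND KRUSE, T. (2022). Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.* **22,** 905–966.

[8] KOHLMANN, M. AND TANG, S. (2002). Global adapted solution of one-dimensional backward stochastic Riccati equations, with application to the mean-variance hedging. *Stoch. Process. Appl.* **97,** 255–288.

[9] LABBÉ, C. AND HEUNIS, A. J. (2007). Convex duality in constrained mean-variance portfolio optimization. *Adv. Appl. Prob.* **39,** 77–104.

[10] LAN, G. AND ZHOU, Z. (2021). Dynamic stochastic approximation for multi-stage stochastic optimization. *Math. Program.* **187,** 487–532.

[11] LI, Y. AND ZHENG, H. (2018). Constrained quadratic risk minimization via forward and backward stochastic differential equations. *SIAM J. Control Optimization* **56,** 1130–1153.

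[12] LIM, A. E. B. (2004). Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market. *Math. Operat. Res.* **29,** 132–161.

[13] LIM, A. E. B. AND ZHOU, X. Y. (2002). Mean-variance portfolio selection with random parameters in a complete market. *Math. Operat. Res.* **27,** 101–120.

[14] PUTERMAN, M. L. AND BRUMELLE, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Operat. Res.* **4,** 60–69.

[15] TAN, X. (2014). Discrete-time probabilistic approximation of path-dependent stochastic control problems. *Ann. Appl. Prob.* **24,** 1803–1834.

[16] ZHANG, JIANFENG (2004). A numerical scheme for BSDEs. *Ann. Appl. Prob.* **14,** 459–488.

[17] ZHANG, JUNHUI AND JAILLET, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, arXiv:2506.15392.
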